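\documentclass[10pt,twocolumn,english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\K_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{\huge Optimization-based State Estimation under Bounded Disturbances and Unbounded Measurement Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known robust stability bounds for a full information estimator (FIE) of an incrementally input/output-to-state stable (i-IOSS) system grow with every measurement error. We construct an FIE that is robustly globally asymptotically stable and whose bound ignores a set of outliers of arbitrary size and unknown timing. The set may contain $N(m)$ of the latest $m$ measurements, for every $m$, where $N(m)\to\infty$. This holds for every continuous i-IOSS system if the outliers occur while the state is in a prescribed compact set, and without that restriction if the dynamics are uniformly continuous. For globally Lipschitz dynamics whose i-IOSS decay is given by the iterates of a concave function $q$, the order $\log(1/q^m(1))$ is achievable for $N(m)$, and no estimator improves it over this class. When $q$ is linear and the process disturbance is bounded, a single FIE keeps all error moments bounded under every independent, tight measurement noise, even a noise with no finite moment.
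\end{abstract}

\section{Introduction}

A full information estimator (FIE) fits a trajectory of a nonlinear system to all past measurements. It is the idealized form of the moving-horizon estimator (MHE), and shows which guarantees can be expected from optimization-based estimation. Rawlings and Ji \cite{RJ} asked when the FIE of an incrementally input/output-to-state stable (i-IOSS) system is robustly globally asymptotically stable (RGAS) under bounded disturbances. Hu, Xie and You \cite[Theorem~1]{HXY} answered with conditions on the cost function. They also obtained convergence when the disturbances are known to vanish.

Later work removed the need for this knowledge. Allan, Rawlings and Teel \cite{ART} showed that i-IOSS is equivalent to a time-discounted property. Kn\"ufer and M\"uller \cite{KM} and Hu \cite{Hu} proved that every i-IOSS system has an FIE with a time-discounted error bound, and Lyapunov analyses were given in \cite{AR,SMKZM}. Every past measurement error enters these bounds, so one faulty sample can make them arbitrarily large.

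Bounds that do not depend on the size of outliers are available under additional structure. For observable linear systems, \cite{KBBB} treats a finite batch of data, and \cite{CKMY} treats randomly timed outliers when the dynamics are uniformly stable. The recent linear MHE of \cite{YHLY} has a bounded error if the prior is accurate enough and each window contains a bounded number of outliers. For nonlinear systems, \cite{CSH} treats attacks on a fixed subset of redundant sensors. Other MHE designs leave out or down-weight suspicious samples \cite{AA,Cao,Deniz}. To our knowledge, no global bound that is independent of the outliers has been derived from i-IOSS.

This paper derives such a bound. Theorem~\ref{thm:main} gives an FIE that has the discounted RGAS property of \cite{KM,Hu} and also rejects $N(m)$ outliers among the latest $m$ samples, with $N(m)\to\infty$. If the outliers occur while the state is in a prescribed compact set, the system need only be continuous and i-IOSS, as in \cite{HXY}. Rejection on the whole state space needs a uniform continuity condition, which Theorem~\ref{thm:converse} shows to be necessary for any estimator. For classes of globally Lipschitz systems with a given concave decay, Corollary~\ref{cor:order} finds the best order of $N$. For globally Lipschitz systems with exponential decay, Corollaries~\ref{cor:exp} and~\ref{cor:random} cover a positive fraction of outliers and measurement noise without moments.

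Section~\ref{sec:fie} sets up the estimator and the stability notion. Section~\ref{sec:rgas} contains the results and their proofs, Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes.

\section{Full Information Estimation}\label{sec:fie}

We write $\I_{\ge0}$ for the nonnegative integers, $\I_{a:b}$ for the integers from $a$ to $b$, $|\cdot|$ for the Euclidean norm, and $a\oplus b:=\max\{a,b\}$. For a sequence $\boldsymbol{x}$, let $\|\boldsymbol{x}\|_{a:b}:=\max_{a\le k\le b}|x(k)|$. The $j$-fold composition of a function $\kappa$ is $\kappa^j$, with negative $j$ referring to the inverse.

\begin{defn}
($\K$, $\Kinf$ and $\KL$ functions) The class $\K$ consists of the continuous, strictly increasing functions on $\R_{\ge0}$ that vanish at zero, and $\Kinf$ of its unbounded members. A function $\rho$ on $\R_{\ge0}\times\I_{\ge0}$ is in $\KL$ if each $\rho(\cdot,m)$ is in $\K$ and each $\rho(s,\cdot)$ is nonincreasing with limit zero.
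\end{defn}

We will use the following standard fact.

\begin{lem}\label{lem:K}
A nondecreasing $\Theta:\R_{\ge0}\to\R_{\ge0}$ with $\lim_{s\downarrow0}\Theta(s)=0$ is bounded above by a $\Kinf$-function, for instance by $s+\int_1^2\Theta(su)\,du$.
\end{lem}

The system is
\begin{equation}\label{eq:sys}
x^+=f(x,w),\qquad y=h(x)+v,
\end{equation}
with state $x\in\R^n$, process disturbance $w\in\R^{n_w}$, and measurement and measurement disturbance $y,v\in\R^{n_y}$. The maps $f$ and $h$ are known and continuous. An \emph{estimator} is any rule that assigns an estimate $\hat x(t)$ to a prior $\bar x_0$ and data $y(0),\dots,y(t)$.

We treat the error of the prior as a disturbance by setting $w(-1):=x(0)-\bar x_0$. Given a set $S\subseteq\I_{0:t}$ of outlier times, the remaining disturbances have size
\begin{equation}\label{eq:r}
r_S(k):=|w(k-1)|\oplus\one_{k\notin S}|v(k)|,\quad k\in\I_{0:t}.
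\end{equation}
For a nonnegative sequence $r$ and $\rho\in\KL$, let
\[
\|r\|_{\rho,t}:=\max_{k\in\I_{0:t}}\rho(r(k),t-k).
\]

A \emph{budget} is a nondecreasing function $N:\I_{\ge0}\to\I_{\ge0}$. At the current time $t$, let $S[m]$ be the number of elements of $S$ in $\I_{t-m+1:t}$. The \emph{excess} of $S$ over the budget is
\[
b_t^N(S):=0\oplus\max_{m\ge0}\,\bigl(S[m]-N(m)\bigr).
\]
If $N$ is unbounded, then every fixed finite set has zero excess for large $t$. If also $N(1)\ge1$, then outliers may recur forever: times $k_1<k_2<\cdots$ with $N(k_i-k_{i-1})\ge i$ for $i\ge2$ have zero excess at every $t$.

Fix a closed set $\X\subseteq\R^n$ in which outliers are to be rejected. A set $S$ is \emph{admissible} for a trajectory $\boldsymbol{x}$ if $x(k)\in\X$ for every $k\ge0$ with $k\in S$ or $k+1\in S$. The empty set is always admissible, and every set is admissible when $\X=\R^n$.

The FIE has decision variables $(\boldsymbol{\chi},\boldsymbol{\omega},\boldsymbol{\nu},\Sigma)$ standing for $(\boldsymbol{x},\boldsymbol{w},\boldsymbol{v},S)$:
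\begin{equation}\label{eq:fie}
\begin{aligned}
\text{FIE:}\quad&\min\ V_t(\chi(0)-\bar x_0,\boldsymbol{\omega},\boldsymbol{\nu},\Sigma)\\
\text{s.t.}\quad&\chi^+=f(\chi,\omega),\quad y=h(\chi)+\nu,\\
&\Sigma\subseteq\I_{0:t}\text{ admissible for }\boldsymbol{\chi}.
\end{aligned}
\end{equation}
Here $\boldsymbol{\omega}$ is indexed by $\I_{0:t-1}$ and $\boldsymbol{\nu}$ by $\I_{0:t}$. The estimate $\hat x(t)$ is the state $\chi(t)$ of any minimizer. We set $\omega(-1):=\chi(0)-\bar x_0$ and write $\hat r_\Sigma$ for the sequence \eqref{eq:r} formed from $(\boldsymbol{\omega},\boldsymbol{\nu},\Sigma)$. Optimizing over the discarded samples is the idea of least trimmed squares \cite{Rou}, and was used for linear MHE in \cite{AA}.

\begin{defn}\label{def:rgas}
($N$-RGAS) An estimator is $N$-RGAS on $\X$ if there are $\rho\in\KL$ and $\gamma\in\K$ such that
\begin{equation}\label{eq:rgas}
|x(t)-\hat x(t)|\le\|r_S\|_{\rho,t}\oplus\gamma\bigl(b_t^N(S)\bigr)
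\end{equation}
for all $t$, all $x(0),\bar x_0\in\R^n$, all $\boldsymbol{w},\boldsymbol{v}$, and all $S\subseteq\I_{0:t}$ admissible for $\boldsymbol{x}$.
\end{defn}

The estimator is not told $S$, and \eqref{eq:rgas} holds for all admissible $S$ at once. Whatever $\X$ is, the choice $S=\emptyset$ gives the global time-discounted bound of \cite{ART,KM,Hu}. That bound is at most
\[
\rho(|x(0)-\bar x_0|,t)+\rho(\|\boldsymbol{w}\|_{0:t-1},0)+\rho(\|\boldsymbol{v}\|_{0:t},0),
\]
which gives RGAS in the sense of \cite{HXY}. For other $S$, the values of $v$ on $S$ are absent from \eqref{eq:rgas}.

\section{RGAS of the FIE under Outliers}\label{sec:rgas}

We begin with the conditions on the system and a lemma on trajectories whose outputs are partly hidden.

\begin{defn}
(i-IOSS \cite{SW,HXY}) System \eqref{eq:sys} is i-IOSS if there are $\beta_0\in\KL$ and $\alpha_1,\alpha_2\in\K$ such that any two trajectories $\boldsymbol{x}_1,\boldsymbol{x}_2$, driven by $\boldsymbol{w}_1,\boldsymbol{w}_2$, satisfy for all $t$
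\begin{align*}
&|x_1(t)-x_2(t)|\le\beta_0(|x_1(0)-x_2(0)|,t)\\
&\quad+\alpha_1(\|\boldsymbol{w}_1-\boldsymbol{w}_2\|_{0:t-1})+\alpha_2(\|h(\boldsymbol{x}_1)-h(\boldsymbol{x}_2)\|_{0:t}).
\end{align*}
\end{defn}

For two trajectories and a set $E\subseteq\I_{0:t}$ of hidden times, let $e(k):=|x_1(k)-x_2(k)|$, $\delta(k):=|h(x_1(k))-h(x_2(k))|$, and
\begin{align*}
d(0)&:=e(0)\oplus\one_{0\notin E}\,\delta(0),\\
d(k)&:=|w_1(k-1)|\oplus|w_2(k-1)|\oplus\one_{k\notin E}\,\delta(k),\quad k\ge1.
\end{align*}
Put $\beta:=3\beta_0$ and $\alpha(s):=s\oplus3\alpha_1(2s)\oplus3\alpha_2(s)$. If $E\cap\I_{k:l}=\emptyset$, then i-IOSS gives
\begin{equation}\label{eq:clean}
e(l)\le\beta(e(k),l-k)\oplus\max_{i\in\I_{k:l}}\alpha(d(i)).
\end{equation}
Lemma~\ref{lem:hidden} and Theorem~\ref{thm:main} use i-IOSS only through \eqref{eq:clean}.

\begin{assumption}\label{as:uc}
There is $\kappa\in\Kinf$ such that
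\[
|f(x,w)-f(x',w')|\le\kappa(|x-x'|\oplus|w|\oplus|w'|)
\]
for all $x\in\X$, $x'\in\R^n$ and $w,w'\in\R^{n_w}$.
\end{assumption}

Assumption~\ref{as:uc} holds automatically when $\X$ is compact, and it holds with $\X=\R^n$ when $f$ is uniformly continuous. In both cases the supremum of the left side over $|x-x'|\oplus|w|\oplus|w'|\le s$ is finite and tends to zero with $s$, so Lemma~\ref{lem:K} applies.

Enlarge $\kappa$ so that $\kappa(s)\ge2s\oplus\beta(s,0)$, and define the \emph{levels} $s_l:=\kappa^l(1)$, $l\in\mathbb{Z}$. They increase with $l$ and have limits $0$ and $\infty$. Since $\beta\in\KL$, we can choose positive integers $T_1,T_2,\dots$ such that
\begin{equation}\label{eq:T}
\beta(s_l,T_i)\le s_{l-1}\quad\text{for }|l|\le5i.
\end{equation}
Let $m_0:=0$, $m_i:=T_1+\dots+T_i$, and
\begin{equation}\label{eq:g}
\begin{aligned}
g(m)&:=\max\{i:m_i\le m\},\\
\rho_0(s,m)&:=\kappa^{-\fl{g(m)/2}}(\alpha(s)).
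\end{aligned}
\end{equation}
Then $g$ is nondecreasing and unbounded, $\rho_0\in\KL$, and each $\rho_0(\cdot,m)$ is in $\Kinf$.

A hidden sample can raise the distance between two trajectories by a few levels, while a long stretch without hidden samples lowers it by one. A similar balance of growth and decay appears in control under denial of service \cite{DT}. Here the time needed to descend depends on the level and may be unbounded. We therefore cut the past into blocks of lengths $T_i$, counted backwards from the present.

\begin{lem}\label{lem:hidden}
(Hidden outputs) Let \eqref{eq:sys} be i-IOSS and let Assumption~\ref{as:uc} hold. There is $\psi\in\Kinf$ with the following property. Let $E=S_1\cup S_2\subseteq\I_{0:t}$ with $S_i$ admissible for $\boldsymbol{x}_i$. Put $M(m):=\fl{g(m)/16}$, $b:=b_t^M(E)$ and $D:=\|d\|_{\rho_0,t}$. Then
\begin{equation}\label{eq:hidden}
e(t)\le\kappa^{12b}(\psi(D)).
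\end{equation}
If the inequality in \eqref{eq:T} holds for all $l\in\mathbb{Z}$ and all $i$, then also
\begin{equation}\label{eq:hidden2}
e(t)\le\kappa^{8b+7}(D).
\end{equation}
\end{lem}

\begin{proof}
Fix an integer $j$ with $D\le s_j$. By \eqref{eq:g},
\begin{equation}\label{eq:dlevel}
d(k)\le\alpha(d(k))\le s_{j+\fl{g(t-k)/2}},\quad k\in\I_{0:t}.
\end{equation}
Call the step from $k-1$ to $k$ \emph{bad} if $k-1\in E$ or $k\in E$, and \emph{good} otherwise. At a bad step one of $x_1(k-1),x_2(k-1)$ lies in $\X$, so
\begin{equation}\label{eq:bad}
e(k)\le\kappa(e(k-1)\oplus d(k)).
\end{equation}

\emph{Blocks.} Let $I:=g(t)$, $t_i:=t-m_i$ for $i\in\I_{0:I}$, and $t_{I+1}:=0$. Block $i\in\I_{1:I+1}$ consists of the steps from time $t_i$ to time $t_{i-1}$. It has $T_i$ steps if $i\le I$, and block $I+1$ may be empty. Let $\ell_i$ be the number of bad steps in block $i$. Each hidden time is an endpoint of at most two steps, and $g(t-t_i)\le i$. Hence
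\[
\ell_1+\dots+\ell_i\le2E[t-t_i]+1\le i/8+2b+1.
\]
For $i\in\I_{0:I+1}$ define the integers
\[
u_i:=j+8b+6+i-4(\ell_1+\dots+\ell_i).
\]
With $B:=|j|+8b+6$, they satisfy for $i\ge1$
\begin{equation}\label{eq:u}
\begin{gathered}
u_{i-1}=u_i+4\ell_i-1,\\
u_i\ge j+i/2+2,\qquad|u_i|\le B+i.
\end{gathered}
\end{equation}
By \eqref{eq:dlevel}, $\alpha(d(k))\le s_{u_i-2}$ for all $k\in\I_{t_i:t_{i-1}}$.

\emph{Growth in one block.} Block $i$ splits into $\ell_i$ bad steps and at most $\ell_i+1$ runs of good steps. By \eqref{eq:bad}, \eqref{eq:clean} and $\beta(\cdot,0)\le\kappa$, each of these pieces turns a bound $s_u$ on $e$ into the bound $s_{u+1}$, provided $u\ge u_i-2$. For such $u$ we obtain
\begin{equation}\label{eq:crude}
e(t_i)\le s_u\ \Longrightarrow\ e(t_{i-1})\le s_{u+2\ell_i+1}.
\end{equation}
Since $e(0)\le d(0)\le s_{u_{I+1}-2}$, applying \eqref{eq:crude} to block $I+1$ gives $e(t_I)\le s_{u_I}$.

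\emph{Old blocks.} Let $B/4\le i\le I$ and suppose $e(t_i)\le s_{u_i}$. We claim that $e(t_{i-1})\le s_{u_{i-1}}$. If $\ell_i\ge1$, this follows from \eqref{eq:crude}, because $2\ell_i+1\le4\ell_i-1$. If $\ell_i=0$, then $\I_{t_i:t_{i-1}}$ contains no hidden time, and $|u_i|\le5i$ by \eqref{eq:u}. So \eqref{eq:clean} and \eqref{eq:T} give
\[
e(t_{i-1})\le\beta(s_{u_i},T_i)\oplus s_{u_i-2}\le s_{u_i-1}=s_{u_{i-1}}.
\]

\emph{Recent blocks.} Fewer than $B/4$ blocks remain. For each of them and each integer $\Delta\ge0$, \eqref{eq:crude} shows that $e(t_i)\le s_{u_i+\Delta}$ implies $e(t_{i-1})\le s_{u_{i-1}+\Delta+2}$. Therefore
\[
e(t)\le s_{u_0+\fl{B/2}}=\kappa^{12b}\bigl(s_{j+\fl{|j|/2}+9}\bigr).
\]
The index $j+\fl{|j|/2}$ is nondecreasing in $j$ and tends to $-\infty$ with $j$. If $D=0$, letting $j\to-\infty$ gives $e(t)=0$. If $D>0$, take the smallest $j$ with $D\le s_j$. Then $s_{j+\fl{|j|/2}+9}$ is a nondecreasing function of $D$ with limit zero at zero, and Lemma~\ref{lem:K} gives \eqref{eq:hidden}.

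If \eqref{eq:T} holds at all levels, the argument for old blocks applies to every $i\le I$. Thus $e(t)\le s_{u_0}=\kappa^{8b+7}(s_{j-1})$, and $s_{j-1}<D$ gives \eqref{eq:hidden2}.
\end{proof}

Our second assumption concerns only the design of the FIE.

\begin{assumption}\label{as:cost}
The budget satisfies
\begin{equation}\label{eq:N}
N(m)\le N_0+\fl{g(m)/32}\quad\text{for all }m
\end{equation}
and some $N_0\in\I_{\ge0}$. The cost $V_t$ is continuous for each $\Sigma$, and there are $\underline\gamma\in\Kinf$, $\bar\gamma\in\K$ and $\bar\rho\in\KL$ such that, for all $t$ and all arguments,
\begin{equation}\label{eq:cost}
\begin{aligned}
&\underline\gamma\bigl(\|2\hat r_\Sigma\|_{\rho_0,t}\oplus b_t^N(\Sigma)\bigr)\\
&\qquad\le V_t\le\|\hat r_\Sigma\|_{\bar\rho,t}\oplus\bar\gamma\bigl(b_t^N(\Sigma)\bigr).
\end{aligned}
\end{equation}
\end{assumption}

\begin{thm}\label{thm:main}
($N$-RGAS of the FIE) Let \eqref{eq:sys} be i-IOSS and let Assumption~\ref{as:uc} hold, as it does for every compact $\X$. Then, for every $N_0$, Assumption~\ref{as:cost} can be met with an unbounded budget $N\ge N_0$. Under Assumption~\ref{as:cost} the following hold.

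(a) The minimum in \eqref{eq:fie} is attained, and the FIE is $N$-RGAS on $\X$.

(b) Let $S\subseteq\I_{\ge0}$ be admissible for $\boldsymbol{x}$, with $b_t^N(S\cap\I_{0:t})=0$ for all large $t$. If $w(k)\to0$ and $\one_{k\notin S}\,v(k)\to0$, then $x(t)-\hat x(t)\to0$, whatever the values of $v$ on $S$.
\end{thm}

\begin{proof}
To meet Assumption~\ref{as:cost}, take equality in \eqref{eq:N} and
\[
V_t=\|2\hat r_\Sigma\|_{\rho_0,t}\oplus b_t^N(\Sigma).
\]

(a) \emph{$N$-RGAS.} Problem \eqref{eq:fie} is feasible with $\Sigma=\emptyset$. For each of the finitely many $\Sigma$, the feasible $(\chi(0),\boldsymbol{\omega})$ form a closed set. On this set the cost is continuous and, by \eqref{eq:cost}, has bounded sublevel sets. So a minimizer exists. Let $(\boldsymbol{\chi},\boldsymbol{\omega},\boldsymbol{\nu},\Sigma)$ be one.

Let $S$ be admissible for the true trajectory, and put
\[
U:=\underline\gamma^{-1}\Bigl(\|r_S\|_{\bar\rho,t}\oplus\bar\gamma\bigl(b_t^N(S)\bigr)\Bigr).
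\]
The tuple $(\boldsymbol{x},\boldsymbol{w},\boldsymbol{v},S)$ is feasible and has cost at most $\underline\gamma(U)$. Applying the lower bound in \eqref{eq:cost} to it and to the minimizer gives
\[
\|2r_S\|_{\rho_0,t}\oplus\|2\hat r_\Sigma\|_{\rho_0,t}\oplus b_t^N(S)\oplus b_t^N(\Sigma)\le U.
\]

We use Lemma~\ref{lem:hidden} for $\boldsymbol{x}$ and $\boldsymbol{\chi}$ with $E=S\cup\Sigma$. We have $e(0)\le|w(-1)|+|\omega(-1)|$. Both trajectories explain the same data, so $\delta(k)\le|v(k)|+|\nu(k)|$. Hence
\begin{equation}\label{eq:d}
d(k)\le2r_S(k)\oplus2\hat r_\Sigma(k),
\end{equation}
and $D\le U$. Moreover $E[m]\le S[m]+\Sigma[m]$ and $2N(m)\le2N_0+M(m)$, so
\begin{equation}\label{eq:b}
b_t^M(E)\le2N_0+b_t^N(S)+b_t^N(\Sigma).
\end{equation}
Excesses are integers, and therefore \eqref{eq:hidden} yields
\[
|x(t)-\hat x(t)|\le\kappa^{24(N_0+\fl U)}(\psi(U)).
\]
By Lemma~\ref{lem:K}, the right side is at most $\Theta(U)$ for a fixed $\Theta\in\Kinf$. This is \eqref{eq:rgas} with $\rho=\Theta\circ\underline\gamma^{-1}\circ\bar\rho$ and $\gamma=\Theta\circ\underline\gamma^{-1}\circ\bar\gamma$.

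(b) \emph{Convergence.} The sequence $r_S$ tends to zero. For large $t$, \eqref{eq:rgas} bounds the error by
\[
\rho\Bigl(\sup_{k\ge0}r_S(k),\fl{t/2}\Bigr)\oplus\rho\Bigl(\sup_{k>t/2}r_S(k),0\Bigr),
\]
and both terms tend to zero.
\end{proof}

\begin{rem}
The comparison of the minimizer with the true trajectory follows \cite{RJ,HXY}, and the discounting of the cost follows \cite{KM}. With $\X=\emptyset$ no sample can be discarded, and Theorem~\ref{thm:main} reduces to the existence result of \cite{KM,Hu} for \eqref{eq:sys}. The new ingredients are Lemma~\ref{lem:hidden} and the penalty on the excess. The cost depends on the i-IOSS gains and on $\kappa$. It uses no bound on the disturbances or on the error of the prior.
\end{rem}

The next result shows that nothing is lost by using an FIE, and that Assumption~\ref{as:uc} cannot be avoided on $\R^n$. The doubled budget is the usual factor of two in error correction, known in secure estimation from \cite{FTD}. Condition b) is related to sample-based detectability \cite{KLM}.

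\begin{thm}\label{thm:converse}
(Converse) Let $\X=\R^n$, and do not assume i-IOSS. For any budget $N$ the following are equivalent:

a) some estimator is $N$-RGAS;

b) there are $\rho\in\KL$ and $\gamma\in\K$ such that $e(t)\le\|d\|_{\rho,t}\oplus\gamma(b_t^{2N}(E))$ for all pairs of trajectories, all $t$ and all $E\subseteq\I_{0:t}$;

c) some FIE of the form \eqref{eq:fie} is $N$-RGAS.

If they hold for a budget with $N(1)\ge1$, then Assumption~\ref{as:uc} holds, and they also hold for some unbounded budget.
\end{thm}

\begin{proof}
Assume a), and fix two trajectories and a set $E$. Assign the elements of $E$, in order of time, alternately to $S_1$ and $S_2$. Then $S_i[m]\le\lceil E[m]/2\rceil$, so $b_t^N(S_i)\le b_t^{2N}(E)$. Give the estimator the prior $x_1(0)$ and the data $y(k)=h(x_2(k))$ for $k\in S_1$ and $y(k)=h(x_1(k))$ otherwise. For $i=1,2$, trajectory $i$ produces these data with $r_{S_i}\le d$. Adding the two bounds \eqref{eq:rgas} gives b) with $2\rho$ and $2\gamma$.

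Assume b). After adding $2^{-m}s$ to $\rho(s,m)$, the cost $V_t=\|2\hat r_\Sigma\|_{\rho,t}\oplus\gamma(2b_t^N(\Sigma))$ attains its minimum, as in Theorem~\ref{thm:main}. Use \eqref{eq:d} and $b_t^{2N}(S\cup\Sigma)\le b_t^N(S)+b_t^N(\Sigma)$ in b). The error is then at most the larger of the optimal cost and the cost of $(\boldsymbol{x},\boldsymbol{w},\boldsymbol{v},S)$, hence at most the latter. This proves c), and c) implies a).

Finally let $N(1)\ge1$. For $t=1$ and $E=\{0,1\}$ the excess in b) is zero, so b) gives Assumption~\ref{as:uc}. For $E=\emptyset$, b) and time invariance give \eqref{eq:clean} with $\beta=\rho$ and $\alpha(s)=s\oplus\rho(s,0)$. The proof of Theorem~\ref{thm:main} then supplies an unbounded budget.
\end{proof}

We now ask how fast the budget can grow. Let $q\in\Kinf$ be concave with $q(s)<s$ for $s>0$. Denote by $\mathcal{C}_q$ the class of systems \eqref{eq:sys} that are i-IOSS with $\beta_0(s,t)=c\,q^t(s)$ for some $c>0$, and that satisfy
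\begin{equation}\label{eq:lip}
|f(x,w)-f(x',w')|\le L(|x-x'|+|w-w'|)
\end{equation}
everywhere, for some $L$. The gains $\alpha_1,\alpha_2$ are arbitrary. Put
\[
H(m):=\log_2\bigl(1/q^m(1)\bigr),
\]
which tends to infinity. It counts the bits of a unit initial error that are forgotten in $m$ steps.

\begin{cor}\label{cor:order}
Let $\X=\R^n$.

a) For each system in $\mathcal{C}_q$ there is $p>0$ such that every budget with $\sup_m(N(m)-pH(m))<\infty$ admits an $N$-RGAS FIE. In particular, a budget with $N/H\to0$ is achievable for all systems in $\mathcal{C}_q$.

b) If $\liminf_{m\to\infty}N(m)/H(m)>0$, then some system in $\mathcal{C}_q$, with $n=2$ and globally Lipschitz $h$, has no $N$-RGAS estimator.

c) Every unbounded budget satisfies the hypothesis of b) for some $q$. So the growth of $N$ in Theorem~\ref{thm:main} must depend on the system.
\end{cor}

\begin{proof}
Each $q^m$ is concave, so $q^m(s)/s$ is nonincreasing in $s$. For a constant $K\ge2\oplus1/q(1)$, let
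\[
\tau_i:=\min\{m:q^m(1)\le K^{-i}\},\qquad\zeta_i:=q^{\tau_i}(1).
\]
Since $q(s)\ge s/K$ on $[0,1]$,
\begin{equation}\label{eq:zeta}
K^{-i-1}<\zeta_i\le K^{-i},\qquad0=\tau_0<\tau_1<\cdots.
\end{equation}

a) Take also $K\ge3c\oplus3L$. Then we may use $\kappa(s)=Ks$, so that $s_l=K^l$. Let $T_i:=\tau_{5i+5}-\tau_{5i}$. For $s\ge K^{-5i}$,
\[
\beta(s,T_i)/s\le3c\,\zeta_{5i+5}/\zeta_{5i}\le K^{-3},
\]
so \eqref{eq:T} holds. From $m_i\le\tau_{5i+5}$ we get $g(m)\ge H(m)/(5\log_2K)-2$. With $p:=1/(160\log_2K)$, the budget therefore satisfies \eqref{eq:N} for some $N_0$, and Theorem~\ref{thm:main} applies.

b) Take $K$ so large that $\fl{H(m)/\log_2K}\le N(m)$ for all $m$. Define the bounded Lipschitz function
\[
\phi(\xi,z):=\Bigl(0\oplus\bigl(1-\min_{i\ge1}|\xi-\tau_i|\bigr)\Bigr)\min\{|z|,1\}
\]
and the system with state $(\xi,z)$ given by
\begin{gather*}
\xi^+=\xi-1,\qquad z^+=q(|z|)+K^2\phi(\xi,z)+w,\\
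h(\xi,z)=(\xi,\phi(\xi,z)).
\end{gather*}
As $q$ is subadditive, $|q(|z|)-q(|z'|)|\le q(|z-z'|)\le|z-z'|$. So $f$ and $h$ are globally Lipschitz.

The function $\sigma(s):=s-q(s)$ is convex and positive for $s>0$, hence in $\Kinf$. For two trajectories on $\I_{0:t}$, let $e_z:=|z_1-z_2|$ and $u:=K^2\max_{k\le t}\delta(k)+\|\boldsymbol{w}_1-\boldsymbol{w}_2\|_{0:t-1}$. Then $e_z^+\le q(e_z)+u$. Subadditivity and induction give
\[
e_z(t)\le q^t(e_z(0))+\sigma^{-1}(u).
\]
Also $|\xi_1(t)-\xi_2(t)|\le\delta(t)$. Thus the system is in $\mathcal{C}_q$.

Fix $J\ge1$ and let $t:=\tau_J$. Start from $(\xi,z)=(t,K^{-J-2})$ with $w=0$. We claim that $z\ge K^{-i-2}$ when $\xi=\tau_i$, for $i=J,\dots,0$. Suppose this holds for some $i\ge1$. One step later $z\ge K^{-i}$. After another $\Delta:=\tau_i-1-\tau_{i-1}$ steps we have $\xi=\tau_{i-1}$, and by \eqref{eq:zeta} and concavity
\[
z\ge q^\Delta(K^{-i})\ge K^{-i}\,\frac{q^\Delta(\zeta_{i-1})}{\zeta_{i-1}}\ge K^{-i-1}.
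\]
The last inequality uses $q^\Delta(\zeta_{i-1})=q^{\tau_i-1}(1)>K^{-i}$. This proves the claim, and so $z(t)\ge K^{-2}$.

Consider the prior $(t,0)$ and the data $y(k)=(t-k,0)$. They arise without any disturbance from the trajectory with $z\equiv0$, so an $N$-RGAS estimator returns $\hat x(t)=(0,0)$. They also arise from the trajectory above, with $v=0$ outside $S:=\{t-\tau_i:i\in\I_{1:J}\}$. This set has zero excess, because $S[m]\le\fl{H(m)/\log_2K}$. Hence \eqref{eq:rgas} gives $K^{-2}\le\rho(K^{-J-2},0)$, which is false for large $J$.

c) Choose integers $1\le a_0<a_1<\cdots$ with $N(a_i)\ge i$. Let $\eta:=1/(2a_{i+1})$ on $(2^{-i-1},2^{-i}]$ for $i\ge0$, and $\eta:=1/2$ on $(1,\infty)$. Then $q(s):=\int_0^s(1-\eta)$ is concave, of class $\Kinf$, and smaller than $s$ for $s>0$. For $m\in\I_{a_i:a_{i+1}}$, Bernoulli's inequality gives $q^m(1)\ge q^m(2^{-i})\ge2^{-i-1}$. So $H(m)\le N(m)+1$ for $m\ge a_0$.
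\end{proof}

For example, let $q(s)=s/(1+s)$ on $[0,1]$, continued by its tangent. Then $q^m(1)=1/(m+1)$, and the best order of the budget over $\mathcal{C}_q$ is $\log m$. For exponential decay the order is $m$, so a positive fraction of the measurements may be outliers. In that case the cost and the bound can be made explicit.

\begin{cor}\label{cor:exp}
Let $\X=\R^n$, let \eqref{eq:lip} hold, and let the system be i-IOSS with $\beta_0(s,t)=cs\lambda^t$, $0<\lambda<1$. Put $K:=2\oplus3c\oplus3L$, take an integer $T\ge1$ with $3c\lambda^T\le1/K$, and set $p:=1/(32T)$. Choose $N_0\in\I_{\ge0}$, $\mu\in[K^{-1/(2T)},1)$ and $\varepsilon>0$. Let $N(m):=N_0+\fl{pm}$ and
\begin{align*}
V_t:={}&\sum_{k=0}^t\mu^{2(t-k)}\Bigl[\alpha(2|\omega(k-1)|)^2+\one_{k\notin\Sigma}\,\alpha(2|\nu(k)|)^2\Bigr]\\
&+\bigl(K^{16b_t^N(\Sigma)/\varepsilon}-1\bigr)^2.
\end{align*}
Then the FIE is $N$-RGAS. For every $S\subseteq\I_{0:t}$,
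\begin{equation}\label{eq:exp}
|x(t)-\hat x(t)|\le K^{16N_0+8}\,U(1+U)^\varepsilon,
\end{equation}
where $U:=V_t(x(0)-\bar x_0,\boldsymbol{w},\boldsymbol{v},S)^{1/2}$.
\end{cor}

\begin{proof}
Take $\kappa(s)=Ks$ and $T_i=T$. Then \eqref{eq:T} holds at all levels, $g(m)=\fl{m/T}$, \eqref{eq:N} holds, and $\rho_0(s,m)\le K\mu^m\alpha(s)$. This gives the lower bound in \eqref{eq:cost}. The upper bound holds because the sum in $V_t$ is at most $\frac{2}{1-\mu}\max_k\mu^{t-k}\alpha(2\hat r_\Sigma(k))^2$. So Theorem~\ref{thm:main} applies.

The optimal cost is at most $U^2$. Hence $D\le KU$ by \eqref{eq:d}, and both $K^{8b_t^N(S)}$ and $K^{8b_t^N(\Sigma)}$ are at most $(1+U)^{\varepsilon/2}$. Now \eqref{eq:hidden2} and \eqref{eq:b} give \eqref{eq:exp}.
\end{proof}

When $\alpha_1$ and $\alpha_2$ are linear, this cost is a discounted, trimmed sum of squares with a penalty on the excess. Since \eqref{eq:exp} holds for every $S$, we may choose $S$ after seeing the noise. This replaces the bound on the measurement disturbance by a quantile.

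\begin{cor}\label{cor:random}
Consider the system and the FIE of Corollary~\ref{cor:exp}, with any measurable choice of minimizer. Fix $x(0)$ and $\bar x_0$, let $|w(k)|\le\bar w(k)$ for a bounded deterministic sequence $\bar w$, and let $\boldsymbol{v}$ be random.

a) If $\boldsymbol{v}$ is strictly stationary, then for each $R>0$ there is $C_R$ such that, for all $t$,
\[
\Pr(|x(t)-\hat x(t)|>C_R)\le\Pr(|v(0)|>R)/p.
\]

b) Let the $v(k)$ be independent and tight, that is, $\sup_k\Pr(|v(k)|>R)\to0$ as $R\to\infty$. Then
\[
\sup_t\mathbb{E}|x(t)-\hat x(t)|^a<\infty\quad\text{for every }a>0.
\]

c) If in b) also $\bar w(k)\to0$ and $v(k)\to0$ in probability, then $\mathbb{E}|x(t)-\hat x(t)|^a\to0$ for every $a>0$.
\end{cor}

\begin{proof}
For bounded deterministic thresholds $R_k$, take $S:=\{k\in\I_{0:t}:|v(k)|>R_k\}$ and write $b_t:=b_t^N(S)$. Then
\begin{equation}\label{eq:U}
U\le A_t+K^{16b_t/\varepsilon}-1,
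\end{equation}
where $A_t$ is deterministic and bounded. If $\bar w(k)\to0$ and $R_k\to0$, we can take $A_t\to0$. For an integer $j\ge1$, the event $b_t\ge j$ implies that $S[m]>pm+j-1$ for some $m\ge1$.

a) Take $R_k=R$. The maximal ergodic inequality \cite{Dur} states that a stationary nonnegative sequence $X_1,X_2,\dots$ satisfies $\Pr(\sup_m\frac1m\sum_{i=1}^mX_i>p)\le\mathbb{E}X_1/p$. Extend $\boldsymbol{v}$ to a two-sided stationary sequence, and apply this to the indicators of $|v(t+1-i)|>R$. It gives $\Pr(b_t\ge1)\le\Pr(|v(0)|>R)/p$. When $b_t=0$, \eqref{eq:exp} and \eqref{eq:U} bound the error by a constant.

b) Fix $\theta>16a(1+\varepsilon)\varepsilon^{-1}\ln K$, and then $\pi>0$ so small that $\eta:=\exp(-\theta p)(1+\pi\exp\theta)<1$. By tightness there is $R$ with $\Pr(|v(k)|>R)\le\pi$ for all $k$. Take $R_k=R$. Independence and Markov's inequality for $\exp(\theta S[m])$ give
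\begin{equation}\label{eq:tail}
\Pr(S[m]>pm+j-1)\le\eta^m\exp(-\theta(j-1)).
\end{equation}
Summing over $m$ yields $\Pr(b_t\ge j)\le\exp(-\theta(j-1))/(1-\eta)$. By \eqref{eq:exp} and \eqref{eq:U}, the $a$th power of the error is at most a constant times $K^{16a(1+\varepsilon)b_t/\varepsilon}$. The choice of $\theta$ makes its expectation bounded in $t$.

c) Convergence in probability provides thresholds $R_k\to0$ with $\pi_k:=\Pr(|v(k)|>R_k)\to0$. After raising finitely many of them to $R$, we have $\pi_k\le\pi$ for all $k$, so \eqref{eq:tail} still holds. For every $m'\le t$,
\[
\Pr(b_t\ge1)\le\sum_{k=t-m'+1}^t\pi_k+\sum_{m>m'}\eta^m.
\]
Letting $t\to\infty$ and then $m'\to\infty$ shows that $\Pr(b_t\ge1)\to0$. So the error tends to zero in probability. By b), all its powers are uniformly integrable, and the claim follows.
\end{proof}

\begin{rem}
The thresholds appear only in the proof. One FIE serves every noise law and every order $a$ in Corollary~\ref{cor:random}.
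\end{rem}

\section{Examples}\label{sec:ex}

First consider $x^+=x^2+w$, $y=x+v$. The system is i-IOSS because $e(t)=\delta(t)$. For each compact $\X$, Theorem~\ref{thm:main} gives an FIE that is RGAS on all of $\R$ and rejects an unbounded budget of outliers in $\X$. Assumption~\ref{as:uc} fails for $\X=\R$. By Theorem~\ref{thm:converse}, no estimator is $N$-RGAS on $\R$, even for $N\equiv1$. So the set $\X$ cannot be dropped from Theorem~\ref{thm:main}.

Next consider the unstable system $x^+=2x+w$, $y=x+v$, with $\X=\R$. Corollary~\ref{cor:exp} applies with $c=1$, $\lambda=1/18$, $K=6$ and $T=1$, and gives the fraction $p=1/32$. This constant is conservative. Theorem~\ref{thm:converse} shows that, for $N_0\ge1$, the budget $N_0+\fl{pm}$ is achievable exactly when $p<1/2$.

To see this, let $p<1/2$ and $b:=b_t^{2N}(E)$, and let $m$ be the number of consecutive hidden times ending at $t$. Then $m\le(2N_0+b)/(1-2p)$. Propagate $e(k)\le2e(k-1)+2d(k)$ from the last visible time, or from time zero if there is none. This gives
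\[
e(t)\le3\cdot4^mD\le C^{b+1}D,\qquad D:=\max_k2^{-(t-k)}d(k),
\]
for a constant $C\ge1$. Since $C^{b+1}D\le CD\oplus D^2\oplus b\,C^{2b+2}$, condition b) of Theorem~\ref{thm:converse} holds. If $p\ge1/2$, then $E=\I_{0:t}$ has zero excess, and that condition would require $2^te(0)\le\rho(e(0),t)$ for all $t$, which is impossible.

The same system separates Corollary~\ref{cor:random} from earlier guarantees. Let $x(0)=\bar x_0=0$ and $w=0$, and let the $v(k)$ be independent with
\[
\Pr(v(k)=2^j)=\frac1{j(j+1)},\quad j\ge1.
\]
This noise has no finite moment of positive order, yet the FIE of Corollary~\ref{cor:exp} has bounded error moments of all orders. In contrast, take any estimator that satisfies, for all initial states and disturbances,
\[
|x(t)-\hat x(t)|\le C\bigl(|x(0)-\bar x_0|+\|\boldsymbol{w}\|_{0:t-1}+\|\boldsymbol{v}\|_{0:t}\bigr).
\]
This includes the robustly globally exponentially stable estimators of \cite{AR,SMKZM}. Fix $t$ with $2^t\ge C+1$. The data $y(k)=2^{j+k}$, $k\in\I_{0:t}$, could come from $x(0)=2^j$ without disturbances, so they force $\hat x(t)\ge2^j$. Under the noise above they occur with probability at least $(j+t+1)^{-2(t+1)}$, while the true state is zero. Letting $j\to\infty$ gives $\mathbb{E}|x(t)-\hat x(t)|^a=\infty$ for every $a>0$. Some superlinear growth of the gain, such as the factor $(1+U)^\varepsilon$ in \eqref{eq:exp}, is therefore necessary for Corollary~\ref{cor:random}~b).

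\section{Conclusions}\label{sec:con}

Every continuous i-IOSS system has an RGAS full information estimator that also rejects an unbounded budget of arbitrarily large measurement outliers in any prescribed compact set. For such a system, rejection on the whole state space is possible exactly when Assumption~\ref{as:uc} holds with $\X=\R^n$. Over the Lipschitz classes $\mathcal{C}_q$, the best order of the budget is the number of bits of the initial error that are forgotten. With exponential decay and bounded process disturbances, independent tight measurement noise leaves all error moments bounded.

Our numerical constants are not optimized, and problem \eqref{eq:fie} is combinatorial and grows with time. We have not shown that the same guarantees can be obtained with a fixed horizon or by an efficient algorithm.

\begin{thebibliography}{99}\small

\bibitem{RJ} J.~B. Rawlings and L.~Ji, ``Optimization-based state estimation: Current status and some new results,'' \emph{J. Process Control}, vol.~22, 2012.

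\bibitem{HXY} W.~Hu, L.~Xie, and K.~You, ``Optimization-based state estimation under bounded disturbances,'' arXiv:1410.5033, 2014.

\bibitem{ART} D.~A. Allan, J.~B. Rawlings, and A.~R. Teel, ``Nonlinear detectability and incremental input/output-to-state stability,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.

\bibitem{KM} S.~Kn\"ufer and M.~A. M\"uller, ``Nonlinear full information and moving horizon estimation: Robust global asymptotic stability,'' \emph{Automatica}, vol.~150, 110603, 2023.

\bibitem{Hu} W.~Hu, ``Generic stability implication from full information estimation to moving-horizon estimation,'' arXiv:2105.10125, 2021.

\bibitem{AR} D.~A. Allan and J.~B. Rawlings, ``Robust stability of full information estimation,'' \emph{SIAM J. Control Optim.}, vol.~59, 2021.

\bibitem{SMKZM} J.~D. Schiller, S.~Muntwiler, J.~K\"ohler, M.~N. Zeilinger, and M.~A. M\"uller, ``A Lyapunov function for robust stability of moving horizon estimation,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~7466--7481, 2023.

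\bibitem{KBBB} A.~Kircher, L.~Bako, E.~Blanco, and M.~Benallouch, ``An optimization framework for resilient batch estimation in cyber-physical systems,'' arXiv:1906.01714, 2019.

\bibitem{CKMY} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau, ``Kalman filtering with adversarial corruptions,'' arXiv:2111.06395, 2021.

\bibitem{YHLY} J.~Yao, Z.~Huang, X.~Li, and X.~Yin, ``Online outlier-resilient data-driven moving horizon estimation for linear discrete-time systems,'' arXiv:2611.32279, 2026.

\bibitem{CSH} M.~S. Chong, H.~Sandberg, and J.~P. Hespanha, ``A secure state estimation algorithm for nonlinear systems under sensor attacks,'' arXiv:2008.12697, 2020.

\bibitem{AA} A.~Alessandri and M.~Awawdeh, ``Moving-horizon estimation with guaranteed robustness for discrete-time linear systems and measurements subject to outliers,'' \emph{Automatica}, vol.~67, 2016.

\bibitem{Cao} W.~Cao, C.~Liu, Z.~Lan, S.~E. Li, W.~Pan, and A.~Alessandri, ``Robust Bayesian inference for moving horizon estimation,'' \emph{Automatica}, vol.~173, 112108, 2025.

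\bibitem{Deniz} N.~Deniz, G.~Sanchez, F.~Auat Cheein, and L.~Giovanini, ``Outlier-robust nonlinear moving horizon estimation using adaptive loss functions,'' arXiv:2604.04862, 2026.

\bibitem{Rou} P.~J. Rousseeuw, ``Least median of squares regression,'' \emph{J. Amer. Statist. Assoc.}, vol.~79, 1984.

\bibitem{SW} E.~D. Sontag and Y.~Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Syst. Control Lett.}, vol.~29, 1997.

\bibitem{DT} C.~De Persis and P.~Tesi, ``Input-to-state stabilizing control under denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, 2015.

\bibitem{FTD} H.~Fawzi, P.~Tabuada, and S.~Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.

\bibitem{KLM} I.~Krauss, V.~G. Lopez, and M.~A. M\"uller, ``Sample-based nonlinear detectability for discrete-time systems,'' \emph{IEEE Trans. Autom. Control}, 2025.

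\bibitem{Dur} R.~Durrett, \emph{Probability: Theory and Examples}, 5th~ed. Cambridge Univ. Press, 2019.

\end{thebibliography}

\end{document}
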